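# No dichotomy for a single automatic constraint over three or more elements, unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the automatic constraint satisfaction problem, a fixed finite automaton specifies the allowed tuples of every arity. We study instances with one constraint: given a sequence of variables, with repetitions, can one assign letters to the variables so that the automaton accepts? Gong, Wang, Khoussainov and Bulatov showed that this problem can be NP-complete.

We prove that, if P ≠ NP, these problems have no P versus NP-complete dichotomy over any domain with at least three elements. Under the same assumption and over the same domains, every countable partial order embeds into their polynomial-time degrees, and deciding whether an automaton gives a tractable problem is $\Sigma^0_2$-complete. The proofs rest on an unconditional theorem: a single automatic constraint can be equivalent to formula satisfiability with the number of variables limited at a rate set by a Turing machine. Over the Boolean domain we obtain an NP-intermediate problem under the stronger assumption NP ⊄ SUBEXP.

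## 1 Introduction

A constraint satisfaction problem (CSP) asks for values of variables that meet a given list of constraints. For a fixed finite domain and a fixed finite set of allowed relations, the problem is in P or NP-complete. Schaefer [16] proved this for two elements. Feder and Vardi [9] conjectured it in general, and Bulatov [8] and Zhuk [21] proved the conjecture. In contrast, Ladner [14] showed that NP contains intermediate problems if P ≠ NP, and Bodirsky and Grohe [5] showed that the dichotomy does not extend to infinite domains.

Gong, Wang, Khoussainov and Bulatov [10] introduced the problem $\mathrm{AutCSP}(\mathcal A)$. Its domain is finite, its constraints have unbounded arity, and a tuple is allowed when the fixed automaton $\mathcal A$ accepts it. They extended Schaefer's theorem to this setting and showed how to test polymorphisms on the automaton. They also proved tractability for several classes over larger domains. Kalampakas [12] added the languages with a Mal'tsev or edge polymorphism.

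One observation in [10] has no counterpart for explicitly listed relations: satisfying *one* automatic constraint can be NP-complete. Thus every regular language defines the following decision problem.

> Given a word over variables, can one replace the variables by letters, equal variables by equal letters, so that the result lies in the language?

These problems look as tame as finite-domain CSPs. Each has a finite description, and a solution is verified in one pass with constant memory. One would therefore hope for a dichotomy with a criterion that can be checked on the automaton. We show that, over three or more elements, neither exists unless P = NP.

The idea is to make every constraint satisfiable when it has too many variables for its length. In our construction, an unsatisfiable constraint must give positive integer weights to its variables and run copies of a Turing machine along their partial sums. The machine decides which of its steps force the constraint to be longer. It thereby controls how many variables a nontrivial instance can have.

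The closest earlier work concerns programs and circuits over finite algebraic structures. Barrington, McKenzie, Moore, Tesson and Thérien [4] connected program satisfiability over finite monoids to the length of programs computing AND. Idziak, Kawałek and Krzaczkowski [11] found intermediate circuit satisfiability problems, assuming both the Exponential Time Hypothesis and a conjectured lower bound for modular circuits. Brakensiek, Gopi and Guruswami [6] related CSPs with a global modular constraint to polynomial representations of NAND and OR. We share with these papers the principle that a size lower bound gives an algorithm and a short representation gives hardness. Our main lower bound is unconditional, and its rate is programmable. None of our results uses the Exponential Time Hypothesis.

Section 2 fixes the terminology, and Section 3 states the results.

## 2 Preliminaries

We use the following **conventions**.

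**1.** Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**2.** Two problems are **equivalent** if each has a polynomial-time many-one reduction to the other. A problem in NP is **NP-intermediate** if it is neither in P nor NP-hard under polynomial-time Turing reductions.

**3.** $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.

### 2.1 AutCSP with few constraints

Let $\mathcal A$ be a finite automaton over $D$, recognizing $\mathcal L(\mathcal A)$. A **scope** is a nonempty word $\mathbf s=s_1\dots s_n$ over variables. An assignment $\varphi$ of elements of $D$ to the variables **satisfies** $\mathbf s$ if $\varphi(s_1)\dots\varphi(s_n)\in\mathcal L(\mathcal A)$.

**Definition 2.1.** The problem $\mathrm{AutCSP}(\mathcal A)$ of [10] asks whether a given list of scopes has a common satisfying assignment. Its restriction to lists of at most $q$ scopes is $\mathrm{AutCSP}_q(\mathcal A)$.

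All these problems are in NP. Note that scopes contain no constants.

**Example 2.2.** Let $\mathcal A$ accept the words over $\{0,1,2\}$ that contain all three letters. A scope is satisfiable exactly when it has at least three distinct variables, so $\mathrm{AutCSP}_1(\mathcal A)$ is in P. However, $\mathrm{AutCSP}(\mathcal A)$ expresses graph 3-coloring.

An automaton over $\{0,1,2\}$ extends to any larger domain by reading the new letters as $0$. This does not change which instances are satisfiable.

### 2.2 Automatic relations

A relation on words of equal length is **automatic** if a finite automaton recognizes it while reading the words in parallel. By Büchi's theorem [7], these are exactly the relations definable in monadic second-order logic over the ordered positions of the words. The translation is effective.

### 2.3 Formulas and programs

A **formula** $F$ is built from Boolean variables using $\wedge,\vee,\neg$. Its length is $|F|$. If its variables lie in $X$ and $Y\subseteq X$, then $F(Y)$ is its value when exactly the variables in $Y$ are true. To **pad** $F$ is to conjoin copies of $x\vee\neg x$, where $x$ already occurs in $F$.

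Two standard families have polynomial-size formulas that can be constructed in polynomial time [20]. The first consists of the threshold functions, "at least $v$ of $n$ inputs are true". The second expresses acceptance of a binary-coded word of length $n$ by a fixed automaton.

A **program** over a group $G$ is a list $(x_1,g_1),\dots,(x_m,g_m)$ with $x_i\in X$ and $g_i\in G$. Its value on $Y$ is the ordered product of those $g_i$ with $x_i\in Y$. Fix a 5-cycle $\sigma\in S_5$.

**Theorem 2.3** (Barrington [2], with formula balancing [18]). *Given a formula $F$ with $F(\emptyset)$ false, one can compute in polynomial time a program over $S_5$ whose value on $Y$ is $\sigma$ if $F(Y)$ is true, and $1$ otherwise.*

The usual statement allows instructions that produce $g$ or $g'$ according as $x$ is $0$ or $1$. To obtain our form, write such an instruction as $(g'g^{-1})^xg$ and move all constant factors to the right by conjugation. Their product is the value on $\emptyset$, which is $1$.

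## 3 Our contributions and discussions

**1.** Assume P ≠ NP, and let $|D|\ge3$. Theorem 6.4 gives an automaton over $D$ whose single-constraint problem is NP-intermediate. It also embeds every countable partial order into the reducibility order of these problems.

**2.** Under the same assumptions, Theorem 6.5 shows that tractability of $\mathrm{AutCSP}_1(\mathcal A)$ is a $\Sigma^0_2$-complete property of $\mathcal A$, and so is NP-completeness. Neither can be decided even with an oracle for the halting problem. In contrast, the polymorphism conditions of [10] are decidable.

**3.** Both results follow from the unconditional Theorem 5.8. It realizes formula satisfiability, with a programmable limit on the number of variables, as a single-constraint problem over $\{0,1,2\}$. For example, the limit can be $(\log|F|)^r$ for any integer $r\ge1$ (Corollary 5.9). These are formula versions of the limited nondeterminism of Kintala and Fischer [13].

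**4.** Over $\{0,1\}$, Theorem 7.1 gives an NP-intermediate single-constraint problem if NP ⊄ SUBEXP. Under this assumption, the Boolean dichotomy of [10] fails when only one constraint is allowed.

The new construction is in Sections 4 and 5. Using sizes of color classes as coordinates of a computation is an idea that also appears in Larrauri's undecidability results for promise CSPs [15]. Section 6 applies Ladner's delayed diagonalization [14] and its standard extension to order embeddings (see [1]). Section 7 uses polynomials modulo composite numbers as hardness gadgets, following [6].

## 4 Unsatisfiable scopes are labelings

An assignment into $\{0,1,2\}$ specifies two disjoint sets of variables. An automaton can evaluate the same program on both sets and on their union at once. We use this to impose conditions on a function of sets.

Fix a finite alphabet $\Delta$, a regular language $Q\subseteq\Delta^+$, and a ternary automatic relation $R$ over $\Delta$.

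**Definition 4.1.** A **$(Q,R)$-labeling** of a nonempty finite set $X$, of **length** $h$, is a function $\Phi$ from the nonempty subsets of $X$ to $Q\cap\Delta^h$ such that
$$(\Phi(Y),\Phi(U),\Phi(Y\cup U))\in R$$
for all disjoint nonempty $Y,U\subseteq X$. Formulas $F_{p,\delta}$ **describe** $\Phi$ if, for nonempty $Y$, the value $F_{p,\delta}(Y)$ is true exactly when $\Phi(Y)$ has the letter $\delta$ at position $p$.

**Theorem 4.2.** *From $Q$ and $R$ one can construct an automaton over $\{0,1,2\}$ with the following properties.*

1. *Every accepted word begins with $0$ and contains a nonzero letter.*
2. *If a scope of length $n$ with $k+1\ge2$ distinct variables is unsatisfiable, then a $k$-element set has a $(Q,R)$-labeling of length at most $n$.*
3. *Given formulas describing a $(Q,R)$-labeling of $X$, and a formula $F$ over $X$, one can compute in polynomial time a scope that is satisfiable if and only if $F(Y)$ is true for some nonempty $Y\subseteq X$.*

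*Proof.* Let $G=S_5^\Delta$. Let $\sigma_\delta\in G$ have $\sigma$ in coordinate $\delta$ and $1$ elsewhere. Put $\pi(\sigma_\delta)=\delta$, and let $\pi$ send all other elements of $G$ to a new letter $\bot$. List the elements of $G\cup\{*\}$ in some order, and use this list cyclically to give a **tag** to every position of a word.

Let $u\in\{0,1,2\}^*$. Discard the positions that carry $0$, keeping the original tags. Cut the remaining sequence into maximal blocks in which either all tags lie in $G$ or all tags are $*$. We call these the **blocks** of $u$, and call those of the first kind **$G$-blocks**.

For nonempty $C\subseteq\{1,2\}$, define a word $o_C(u)$ with one letter for each $G$-block. That letter is $\pi(g)$, where $g$ is the ordered product of the tags at those positions of the block whose letter lies in $C$.

The automaton accepts $u$ if and only if $u$ begins with $0$, contains a nonzero letter, and satisfies at least one of the following conditions:

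- **(a)** some nonzero letter occurs in $u$ but is missing from some block;
- **(b)** $o_{\{1,2\}}(u)\notin Q$;
- **(c)** both $1$ and $2$ occur, and $(o_{\{1\}}(u),o_{\{2\}}(u),o_{\{1,2\}}(u))\notin R$.

Finite memory suffices. The automaton stores the current tag, the kind of the current block, three group elements, and flags for (a). It passes the output letters to deterministic automata for $Q$ and $R$. Property 1 holds by definition.

*Property 2.* Let $\mathbf s$ be unsatisfiable. Let $z$ be its first variable and $X$ the set of its other variables. Define the blocks of $\mathbf s$ as above, discarding the positions that carry $z$.

Every $x\in X$ occurs in every block. Otherwise the assignment that sends $z$ to $0$, $x$ to $2$, and all other variables to $1$ would satisfy (a).

Each $G$-block, with its tags, is a program over $G$. Let $\Phi(Y)$ list the images under $\pi$ of the values of these programs on $Y$. Its length is at most $n$ and does not depend on $Y$.

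Take disjoint $Y,U\subseteq X$ with $Y\ne\emptyset$. Assign $1$ to $Y$, $2$ to $U$, and $0$ to everything else, obtaining a word $u$. No block of $\mathbf s$ disappears, so no two blocks merge. If $U=\emptyset$, the failure of (b) gives $\Phi(Y)\in Q$. If $U\neq\emptyset$, the three words in (c) are $\Phi(Y)$, $\Phi(U)$ and $\Phi(Y\cup U)$, so this triple lies in $R$. Hence $\Phi$ is a labeling.

*Property 3.* For each position $p$ and letter $\delta$, apply Theorem 2.3 to
$$F_{p,\delta}\wedge\neg F\wedge\bigvee_{x\in X}x,$$
working in coordinate $\delta$ of $G$. Concatenate these programs over all $\delta$, and append $(x,1)$ for every $x\in X$. Call the result $\Pi_p$. For nonempty $Y$, the image under $\pi$ of its value is the $p$-th letter of $\Phi(Y)$ if $F(Y)$ is false, and $\bot$ if $F(Y)$ is true.

List the programs $\Pi_p$ in order, following each by the pairs $(x,*)$ for all $x\in X$. Start a scope with a new variable $z$. For each pair $(x,\tau)$ in the list, append at most $|G|$ copies of $z$ and then $x$, so that $x$ receives the tag $\tau$.

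Consider an assignment that sends $z$ to $0$ and has a nonempty set $Y$ of nonzero variables. No other assignment can be satisfying. Condition (a) fails because every block of the scope contains all of $X$. If $F(Y)$ is true, then (b) holds. If $F$ is false on all nonempty sets, then all relevant outputs are values of $\Phi$, so (b) and (c) fail. ∎

## 5 Programming the number of variables

### 5.1 Clocks and weights

**Definition 5.1.** A **clock** $\mathcal M$ is a deterministic multitape Turing machine with a set of designated states. Its tapes are one-way infinite and initially blank, and it never halts. A step is a **tick** if it enters a designated state. We require the first step to be a tick. Let $a(N)$ be the number of ticks among the first $N$ steps.

Let $\omega$ be a finite multiset of positive integers, called weights. For $j\ge0$, let $W_j(\omega)$ be the sum of the weights smaller than $2^{j+1}$. Let $N_j(\omega)$ be the number of odd multiples of $2^j$ in $[1,W_j(\omega)]$.

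**Definition 5.2.** The **cost** of $\omega$ is $\sum_{j\ge0}a(N_j(\omega))$. Let $b(k)$ be the least cost of a multiset of $k$ weights. The problem $\mathrm{SAT}_{\mathcal M}$ consists of the satisfiable formulas $F$ such that $|F|\ge2^{b(k)}$, where $k$ is the number of variables of $F$.

Write the weights as $w_1\le\dots\le w_k$. Put $v_0=0$ and $v_i=w_1+\dots+w_i$. Say that the index $i$ **meets level** $j$ if $w_i<2^{j+1}$ and the interval $(v_{i-1},v_i]$ contains an odd multiple of $2^j$.

**Lemma 5.3.** *Exactly $N_j(\omega)$ indices meet level $j$, and every index meets one or two levels. In particular, $N_j(\omega)\le k$ and $\sum_jN_j(\omega)\ge k$.*

*Proof.* The indices with $w_i<2^{j+1}$ form an initial segment. Their intervals partition $[1,W_j(\omega)]$, and each contains at most one odd multiple of $2^j$. This proves the first claim.

Suppose $2^\ell\le w_i<2^{\ell+1}$. The interval $(v_{i-1},v_i]$ contains one or two multiples of $2^\ell$. The levels met by $i$ are exactly the 2-adic valuations of these multiples. ∎

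The next lemma is a shortest-path computation. Its proof is in Appendix A.

**Lemma 5.4.** *The following hold for every clock and every $k\ge1$.*

1. *The function $b$ is nondecreasing and subadditive.*
2. *The value $b(k)$ depends only on which of the first $k$ steps are ticks.*
3. *$b(k)\le\sum_ja(\lfloor k/2^j\rfloor)\le a(k)(1+\log k)$.*
4. *In time polynomial in $k$, one can compute $b(k)$ and a multiset of $k$ powers of two with cost $b(k)$ and sum less than $4^{b(k)}$.*

### 5.2 Records

Fix a clock. We design $Q$ and $R$ so that the shortest labeling of a $k$-element set has length between $2^{b(k)/2}$ and a polynomial in $k$ and $2^{b(k)}$.

A configuration confined to the first $s$ cells of each tape is coded by a word of length $s$ over a finite alphabet $\Gamma$. Its $i$-th letter gives the state, the symbols in cell $i$, and the heads at cell $i$. Write $C\vdash C'$ if the words code configurations of the same length and $C'$ follows from $C$ in one step. This relation is automatic, and so is its restriction to ticks.

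Let $\Delta=\{0,1\}^3\times\Gamma$, and number positions from $0$. A **record** is a word $\alpha\in\Delta^+$ whose first letter has first bit $1$. It carries four kinds of data.

- The letters with first bit $1$ start its **segments**, numbered $0,1,\dots$.
- The second bit of the first letter of segment $j$ is the coefficient of $2^j$ in a number $w(\alpha)$.
- The positions with third bit $1$ form a set $K(\alpha)$ of **marks**.
- The $\Gamma$-components in segment $j$ form a word $C_j(\alpha)$.

A set $K'$ **doubles** $K$ if $K\subseteq K'$ and every element of $K$ has a next element in $K'$ that is not in $K$. In that case $|K'|\ge2|K|$.

**Definition 5.5.** The relation $R$ consists of the triples $(\alpha,\beta,\gamma)$ of records with the same length and the same segments that satisfy the following conditions.

- **(R1)** $w(\beta)\ge1$, $\;w(\gamma)=w(\alpha)+w(\beta)$, and $K(\alpha)\subseteq K(\gamma)$.
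- **(R2)** Let $j$ be any segment with $w(\beta)<2^{j+1}$. If $(w(\alpha),w(\gamma)]$ contains no odd multiple of $2^j$, then $C_j(\gamma)=C_j(\alpha)$. Otherwise $C_j(\alpha)\vdash C_j(\gamma)$, and if this step is a tick, then $K(\gamma)$ doubles $K(\alpha)$.

For a record $\beta$, let $\beta^\circ$ be the record with the same segments, all second bits $0$, marks $\{0\}$, and the initial configuration in every segment. Put
$$Q=\{\beta:(\beta^\circ,\beta,\beta)\in R\}.$$

Both $Q$ and $R$ are definable in monadic second-order logic. Indeed, a number is a set of segment starts, so binary addition and comparison are definable. A multiple of $2^j$ that is at most $w(\gamma)$ can be quantified as such a set. The conditions on $C_j$ are regular conditions on one segment, and doubling is first-order. Hence automata for $Q$ and $R$ can be constructed from the clock.

**Lemma 5.6.** *If a $k$-element set has a $(Q,R)$-labeling of length $h$, then $2^{b(k)}\le h^2$.*

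*Proof.* Let $\Phi$ be the labeling. The numbers $w(\Phi(\{x\}))$ are positive by the definition of $Q$. Order the elements as $x_1,\dots,x_k$ so that these numbers $w_1,\dots,w_k$ are nondecreasing, and let $\omega$ be their multiset. Put
$$\alpha_0=\Phi(\{x_1\})^\circ,\qquad \alpha_i=\Phi(\{x_1,\dots,x_i\})\quad(i\ge1).$$
Then $(\alpha_{i-1},\Phi(\{x_i\}),\alpha_i)\in R$ for every $i\in[k]$. So all $\alpha_i$ have the same segments, $w(\alpha_i)=v_i$, and the sets $K(\alpha_i)$ form a chain that starts at $\{0\}$.

Fix $j$ with $N_j(\omega)>0$. Since $v_k\ge2^j$, segment $j$ exists. Condition (R2) applies to it along the initial segment of indices with $w_i<2^{j+1}$. Along these indices, $C_j(\alpha_i)$ starts at the initial configuration, makes one step whenever $i$ meets level $j$, and otherwise stays unchanged. By Lemma 5.3 it performs the first $N_j(\omega)$ steps of the clock. Charge each of the $a(N_j(\omega))$ ticks to the index at which it occurs.

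Over all $j$, the number of charges is the cost of $\omega$, which is at least $b(k)$. By Lemma 5.3 each index receives at most two charges. At a charged index $i$, the set $K(\alpha_i)$ doubles $K(\alpha_{i-1})$. Therefore $h\ge|K(\alpha_k)|\ge2^{b(k)/2}$. ∎

**Lemma 5.7.** *In time polynomial in $k$ and $2^{b(k)}$, one can construct formulas describing a $(Q,R)$-labeling of a $k$-element set $X$.*

*Proof.* Write $b=b(k)$, and give the elements of $X$ the weights from Lemma 5.4(4). For $Y\subseteq X$, let $w(Y)$, $W_j(Y)$, $N_j(Y)$ and the cost $c(Y)$ refer to the multiset of weights of $Y$, with $w(Y)$ its sum. All these quantities are monotone in $Y$. Moreover, $w(Y)<4^b$, $N_j(Y)\le k$, and $c(Y)\le b$.

Use $2b$ segments, each of length $\max(k+1,2^b)$. For every $Y\subseteq X$, including the empty set, let $\Phi(Y)$ be the record with

- the number $w(Y)$, all unused second bits being $0$;
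- in segment $j$, the configuration after $N_j(Y)$ steps;
- as marks, the multiples of $2^{b-c(Y)}$ in $[0,2^b)$.

Then $\Phi(U)^\circ=\Phi(\emptyset)$ for every $U$. So it suffices to prove that $(\Phi(Y),\Phi(U),\Phi(Y\cup U))\in R$ for all disjoint $Y,U$ with $U\ne\emptyset$. Condition (R1) is immediate.

For (R2), suppose $w(U)<2^{j+1}$. Every weight in $U$ is then smaller than $2^{j+1}$, so
$$W_j(Y\cup U)=W_j(Y)+w(U).$$
As all weights are powers of two, $w(Y)-W_j(Y)$ is a multiple of $2^{j+1}$. Hence $N_j(Y\cup U)-N_j(Y)$ is the number of odd multiples of $2^j$ in $(w(Y),w(Y\cup U)]$, which is $0$ or $1$. Thus segment $j$ behaves as required. If its step is a tick, then $c(Y\cup U)>c(Y)$, and the new set of marks doubles the old one. This proves that $\Phi$, restricted to nonempty sets, is a labeling.

It remains to construct the formulas. Repeat each variable as many times as its weight. The statements $w(Y)\ge v$ and $N_j(Y)\ge r$ then become threshold functions of fewer than $4^b$ inputs. The number $c(Y)$ counts the pairs $(j,r)$ such that $j<2b$, $r\le k$, step $r$ is a tick, and $N_j(Y)\ge r$. So $c(Y)\ge v$ is a threshold function of threshold functions.

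The letter at a given position of segment $j$ is determined by $(w(Y),N_j(Y),c(Y))$. This triple has at most $4^b(k+1)(b+1)$ values. We obtain $F_{p,\delta}$ as a disjunction over the values that yield $\delta$. ∎

### 5.3 The realization theorem

**Theorem 5.8.** *From a clock $\mathcal M$ one can construct an automaton $\mathcal A_{\mathcal M}$ over $\{0,1,2\}$ such that $\mathrm{AutCSP}_1(\mathcal A_{\mathcal M})$ is equivalent to $\mathrm{SAT}_{\mathcal M}$.*

*Proof.* Apply Theorem 4.2 to the $Q$ and $R$ of Definition 5.5. Note that a scope with only one distinct variable is unsatisfiable.

Let $F$ be a formula with $k$ variables, and compute $b(k)$. If $|F|<2^{b(k)}$, output a scope of length one. Otherwise Lemma 5.7 runs in time polynomial in $|F|$. If $F(\emptyset)$ is true, replace $F$ by a tautology. Theorem 4.2(3) now gives a scope that is satisfiable exactly when $F$ is.

Conversely, let $\mathbf s$ be a scope of length $n$ with $k+1$ distinct variables. If $k=0$, it is unsatisfiable. If $k\ge1$ and $2^{b(k)}>n^2$, it is satisfiable by Theorem 4.2(2) and Lemma 5.6. In these two cases output $x\wedge\neg x$ and $x\vee\neg x$, respectively. Both meet the length condition, since $b(1)=1$.

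In the remaining case, set the first variable to $0$ and code each other variable by two bits, reading the unused code as $0$. Construct a polynomial-size formula in these $2k$ bits that expresses acceptance, and pad it to length at least $n^4$. Since
$$2^{b(2k)}\le2^{2b(k)}\le n^4,$$
it belongs to $\mathrm{SAT}_{\mathcal M}$ exactly when $\mathbf s$ is satisfiable. ∎

**Corollary 5.9.** *For every integer $r\ge1$, satisfiability of formulas $F$ with at most $(\log|F|)^r$ variables is equivalent to $\mathrm{AutCSP}_1(\mathcal A)$ for some automaton $\mathcal A$ over $\{0,1,2\}$.*

*Proof.* Let the clock run $r-1$ nested loops of length $i$ between its $i$-th and $(i+1)$-st ticks. Then $a(N)=\Theta(N^{1/r})$. Lemma 5.4(3) gives $b(k)=O(k^{1/r})$. Lemma 5.3 and the subadditivity of $N^{1/r}$ give $b(k)=\Omega(k^{1/r})$. So polynomial padding converts either length condition into the other. ∎

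## 6 No dichotomy over three or more elements

**Lemma 6.1.** *Let $\mathcal M$ and $\mathcal M'$ be clocks.*

1. *If all but finitely many steps of $\mathcal M$ are ticks, then $\mathrm{SAT}_{\mathcal M}$ is in P.*
2. *If $\mathcal M$ has finitely many ticks, then $\mathrm{SAT}_{\mathcal M}$ is NP-complete.*
3. *If $\mathcal M$ ticks at every step at which $\mathcal M'$ ticks, then $\mathrm{SAT}_{\mathcal M}$ many-one reduces to $\mathrm{SAT}_{\mathcal M'}$.*

*Proof.* In case 1 there is a constant $t$ with $a(N)\ge N/t$ for all $N$. Lemma 5.3 gives $b(k)\ge k/t$. A formula meeting the length condition therefore has at most $t\log|F|$ variables, and exhaustive search takes polynomial time.

In case 2, let $t$ be the number of ticks. By Lemma 5.4(3), padding to length $(2k)^t$ reduces formula satisfiability to $\mathrm{SAT}_{\mathcal M}$.

In case 3, the length condition for $\mathcal M$ implies the one for $\mathcal M'$. Output $F$ if it meets the former, and an unsatisfiable formula otherwise. ∎

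Let $Z_1,Z_2,\dots$ be an effective list of all oracle machines equipped with polynomial time bounds.

**Lemma 6.2.** *Assume P ≠ NP. There is a computable function $g$, with $g(t)>t$, that has the following property. If none of the steps $t+1,\dots,g(t)$ is a tick of $\mathcal M$, and all of them are ticks of $\mathcal M'$, then none of $Z_1,\dots,Z_t$ reduces $\mathrm{SAT}_{\mathcal M}$ to $\mathrm{SAT}_{\mathcal M'}$.*

*Proof.* Fix $t\ge1$. For $E\subseteq[t]$ with $1\in E$, let $O_E$ be the problem of a clock whose ticks are the steps in $E$ and all steps after $t$. It is decidable uniformly in $t$ and $E$, and it is in P by Lemma 6.1. For a formula $F$ with $k$ variables, let $F^{(t)}$ be $F$ padded to length at least $(2k)^t$.

Let $e\le t$. If $Z_e$ with oracle $O_E$ accepted $F^{(t)}$ exactly for the satisfiable $F$, we would have P = NP. Hence exhaustive search finds a formula $F_{e,E}$ on which this test errs. Choose $g(t)>t$ to bound the number of variables in all formulas $F_{e,E}$ and in all queries made during these erroneous computations.

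Now take $\mathcal M$ and $\mathcal M'$ as in the statement. Let $E$ be the set of ticks of $\mathcal M'$ in $[t]$. By Lemma 5.4(2), $\mathrm{SAT}_{\mathcal M'}$ agrees with $O_E$ on all those queries. By Lemma 5.4(3), the function $b$ of $\mathcal M$ satisfies $b(k)\le t(1+\log k)$ for $k\le g(t)$. So $F_{e,E}^{(t)}$ belongs to $\mathrm{SAT}_{\mathcal M}$ exactly when it is satisfiable, and $Z_e$ errs on it. ∎

Assume P ≠ NP. For a decidable set $B\subseteq\mathbb N$ we define a clock $\mathcal M_B$. After its first step it runs in phases $0,1,2,\dots$. No step of phase $i$ is a tick if $i\in B$, and every step of it is a tick if $i\notin B$.

Let $t_i$ be the number of steps before phase $i$. During phase $i$ the clock computes $g(t_i)$, counts up to this number, and decides whether $i+1\in B$. Thus $t_{i+1}\ge g(t_i)$. To know $t_i$, it records the length of each phase on a spare tape, one symbol per step. It uses two such tapes alternately and adds the last recorded length to a running total.

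The clock is computable from a decision procedure for $B$. When $B$ is given as a periodic set, we let it keep $i$ modulo the period in its finite control instead. The numbers $t_i$ are then the same for all periodic sets.

**Lemma 6.3.** *Assume P ≠ NP. The problem $\mathrm{SAT}_{\mathcal M_B}$ is in P if $B$ is finite, NP-complete if $B$ is cofinite, and NP-intermediate otherwise.*

*Proof.* The first two cases follow from Lemma 6.1. Suppose that $B$ and its complement are infinite.

Apply Lemma 6.2 at $t=t_i$, for arbitrarily large $i\in B$, with $\mathcal M=\mathcal M_B$ and a clock $\mathcal M'$ that always ticks. No $Z_e$ is a reduction, so $\mathrm{SAT}_{\mathcal M_B}$ is not in P.

Next apply it for arbitrarily large $i\notin B$, with $\mathcal M'=\mathcal M_B$ and a clock $\mathcal M$ that ticks only once. The NP problem $\mathrm{SAT}_{\mathcal M}$ does not reduce to $\mathrm{SAT}_{\mathcal M_B}$, so the latter is not NP-hard. ∎

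**Theorem 6.4.** *Assume P ≠ NP, and let $D$ be a finite domain with $|D|\ge3$.*

1. *There is an automaton $\mathcal A$ over $D$ such that $\mathrm{AutCSP}_1(\mathcal A)$ is NP-intermediate.*
2. *For every countable partial order $(I,\preceq)$ there are automata $\mathcal A_x$ over $D$, for $x\in I$, with the following property. If $x\preceq y$, then $\mathrm{AutCSP}_1(\mathcal A_x)$ has a polynomial-time many-one reduction to $\mathrm{AutCSP}_1(\mathcal A_y)$. Otherwise it has no polynomial-time Turing reduction to it.*

*Proof.* By Theorem 5.8 it suffices to work with clocks. For part 1, apply Lemma 6.3 to the set of even numbers.

For part 2, let $B$ and $B'$ be periodic. If $B\subseteq B'$, then $\mathrm{SAT}_{\mathcal M_B}$ reduces to $\mathrm{SAT}_{\mathcal M_{B'}}$ by Lemma 6.1(3). Otherwise $B\setminus B'$ is infinite, and Lemma 6.2 excludes every Turing reduction. The periodic subsets of $\mathbb N$ form a countable atomless Boolean algebra, and every countable partial order embeds into such an algebra. ∎

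**Theorem 6.5.** *Assume P ≠ NP, and let $D$ be a finite domain with $|D|\ge3$. The set of automata $\mathcal A$ over $D$ for which $\mathrm{AutCSP}_1(\mathcal A)$ is in P is $\Sigma^0_2$-complete. So is the set of those for which it is NP-complete.*

*Proof.* Each property says that some polynomially time-bounded machine, an algorithm or a reduction, is correct on all inputs. Correctness on one input is decidable, so both sets are in $\Sigma^0_2$.

Finiteness of a computably enumerable set is $\Sigma^0_2$-complete [17]. Given an index of such a set, let $B$ be the set of stages at which a new element is enumerated. Then $B$ is uniformly decidable, and it is finite exactly when the enumerated set is finite. By Lemma 6.3, this happens exactly when $\mathrm{SAT}_{\mathcal M_B}$ is in P, and exactly when $\mathrm{SAT}_{\mathcal M_{\mathbb N\setminus B}}$ is NP-complete. Theorem 5.8 effectively converts both clocks into automata. ∎

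**Epilogue: two variants.** The same results hold for any fixed number of constraints, over a larger domain. They also hold when variables stand for words. The proof is in Appendix B.

**Proposition 6.6.** *From a clock $\mathcal M$ one can construct the following.*

1. *For each $q\ge1$, an automaton $\mathcal A$ over $3^q$ letters such that $\mathrm{AutCSP}_q(\mathcal A)$ is equivalent to $\mathrm{SAT}_{\mathcal M}$.*
2. *A regular language $\mathcal L'$ such that $\mathrm{SAT}_{\mathcal M}$ is equivalent to this problem: given a word over variables, can one substitute nonempty words for the variables to obtain a word of $\mathcal L'$?*

By passing to the syntactic semigroup of $\mathcal L'$, the second problem becomes the question whether a given word takes a value in a fixed subset of a fixed finite semigroup.

## 7 A single constraint over the Boolean domain

Theorem 4.2 needs two nonzero letters. Over $\{0,1\}$ we instead use two known results on polynomials.

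Let $m=p_1\cdots p_r$ be a product of $r\ge2$ distinct primes. A polynomial over $\mathbb Z_m$ in $k$ Boolean variables **represents OR** if it vanishes on $Y=\emptyset$ and on no other $Y$. Implicit constants below depend on $m$.

- Tardos and Barrington [19] proved that every such polynomial has degree $\Omega((\log k)^{1/(r-1)})$.
- Barrington, Beigel and Rudich [3] constructed one of degree $O(k^{1/r})$. Explicitly, let $q_i$ be the least power of $p_i$ exceeding $k^{1/r}$, and take
$$\sum_{i=1}^r\frac m{p_i}\left(1-\binom{|Y|-1}{q_i-1}\right).$$
This is an integer combination of elementary symmetric polynomials. Its monomials can be listed in time $2^{O(k^{1/r}\log k)}$.

**Theorem 7.1.** *If NP ⊄ SUBEXP, there is an automaton $\mathcal A$ over $\{0,1\}$ such that $\mathrm{AutCSP}_1(\mathcal A)$ is NP-intermediate.*

*Proof.* By the assumption, there is an $\varepsilon>0$ such that satisfiability of formulas of length $N$ cannot be decided in time $O(2^{N^\varepsilon})$. Choose $m$ as above with $r>1/\varepsilon$.

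Cut a binary word into frames of length $123$, completing the last frame with zeros. Tag the first $120$ positions of each frame by the elements of $S_5$. Call the last three bits of the $i$-th frame $\lambda_i,\mu_i,\nu_i$, and put
$$H=\sum_{i\le j}\lambda_i\,\mu_i\mu_{i+1}\cdots\mu_j\,\nu_j\pmod m.$$
The automaton accepts a word if and only if it begins with $0$, contains a $1$, and satisfies at least one of two conditions: $H=0$, or the product of the tags at the tagged positions carrying $1$ is not the identity. Finite memory suffices, because $H=\sum_je_j\nu_j$, where $e_0=0$ and $e_j=(e_{j-1}+\lambda_j)\mu_j$ modulo $m$.

*The problem is not NP-hard.* Take an unsatisfiable scope of length $n$ with $k+1$ distinct variables, where $k\ge2$, and set its first variable to $0$. Then $H$ becomes a polynomial that represents OR. After multilinearization it has at most $n^2$ monomials.

Choose $\lfloor\sqrt k\rfloor$ variables uniformly at random and set the others to $0$. A monomial of degree $d$ survives with probability at most $k^{-d/2}$. By the union bound, some choice removes all monomials of degree greater than $4\log n/\log k$. The remaining polynomial still represents OR. By [19],
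$$\frac{\log n}{\log k}=\Omega\big((\log k)^{1/(r-1)}\big),\qquad\text{so}\qquad \log k=O\big((\log n)^{1-1/r}\big).$$
We may therefore accept every scope with more variables than this bound allows, and solve the others by exhaustive search. This takes time $2^{n^{o(1)}}$, so NP-hardness would give NP ⊆ SUBEXP.

*The problem is not in P.* Let $F$ be a formula of length $N$ with $k$ variables. After testing $F(\emptyset)$, we may assume that it is false. We build a scope in which every position not mentioned below carries a new variable $z$.

Start with a frame of copies of $z$. For each instruction $(x,g)$ of the program for $F$ from Theorem 2.3, add a frame with $x$ at the position tagged $g$. Next take the polynomial of [3], and repeat each monomial according to its coefficient modulo $m$. For each copy of a monomial $x_1\cdots x_d$, add $d$ frames whose $\mu$-positions carry $x_1,\dots,x_d$. Put $x_1$ in the first of their $\lambda$-positions and $x_d$ in the last of their $\nu$-positions. Follow them by a frame of copies of $z$.

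With $z=0$, the sum $H$ equals the polynomial of [3], so it is nonzero on every nonempty $Y$. Hence the scope is satisfiable exactly when $F$ is. It is built in time $2^{O(N^{1/r}\log N)}$. A polynomial-time algorithm for $\mathrm{AutCSP}_1(\mathcal A)$ would thus contradict the choice of $\varepsilon$. ∎

## 8 Conclusion

Two questions remain. The first concerns the Boolean domain: does P ≠ NP alone give an intermediate single-constraint problem there, and is tractability undecidable? The second concerns scopes that may contain all letters as constants. Our proof compares assignments that use different sets of letters, so it does not apply to them. Finally, our theorems concern a bounded number of constraints. They do not conflict with the dichotomy proposed in [10] for unrestricted conjunctions.

## A Proof of Lemma 5.4

Deleting a weight does not increase any $N_j$, so $b$ is nondecreasing. Part 2 follows from $N_j\le k$. For part 3, take all weights equal to $1$, which gives $N_j\le\lfloor k/2^j\rfloor$.

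Rounding a weight down to a power of two does not change whether it is smaller than $2^{j+1}$. Hence rounding does not increase the cost, and we may restrict attention to powers of two. Let $T_j$ be the number of weights equal to $2^j$, and put $P_j=\lfloor W_j/2^j\rfloor$ and $P_{-1}=0$. Then
$$P_j=T_j+\lfloor P_{j-1}/2\rfloor,\qquad N_j=\lceil P_j/2\rceil.$$

Consider the graph whose vertices are the integer pairs $(p,P)$ with $0\le P\le p$. For each $T\ge0$ it has an edge
$$(p,P)\longrightarrow(p+T,P'),\qquad P'=T+\lfloor P/2\rfloor,$$
of length $a(\lceil P'/2\rceil)$. Every multiset of $k$ powers of two gives a walk from $(0,0)$ to $(k,0)$ whose length is its cost, and every such walk arises in this way.

Thus $b(k)$ is a distance in a subgraph with $O(k^2)$ vertices. The edge lengths are found by simulating $k$ steps of the clock. So $b(k)$ and an optimal multiset are computable in polynomial time. Translating one walk and appending it to another proves subadditivity.

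Finally, take a shortest path without loops, and number its edges $0,\dots,J$. An edge of length zero that is not a loop starts at a vertex with $P=1$. The preceding edge therefore has length $a(1)=1$. Hence $J+1\le2b(k)$. Since $P_J=0$, the sum of all weights is $W_J<2^J<4^{b(k)}$. ∎

## B Proof of Proposition 6.6

Write $D=\{0,1,2\}$ and $\mathcal L=\mathcal L(\mathcal A_{\mathcal M})$.

*Part 1.* Let $\mathcal A$ accept a word over $D^q$ if at least one of its $q$ coordinate projections lies in $\mathcal L$. A list of at most $q$ scopes is satisfiable for $\mathcal A$ exactly when each scope is satisfiable for $\mathcal A_{\mathcal M}$, because each scope can use its own coordinate. Hence $\mathrm{SAT}_{\mathcal M}$ reduces to $\mathrm{AutCSP}_q(\mathcal A)$.

Conversely, the proof of Theorem 5.8 turns each scope into a formula that meets the length condition. Conjoin these formulas on disjoint sets of variables, and pad to the product of their lengths. By subadditivity of $b$, the result also meets the length condition.

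*Part 2.* Add three letters $\#$, $\dagger$ and $!$. Let $\mathcal L'$ consist of the words $\#u\,{\dagger}{\dagger}\,v$ such that $u\in D^*$, the word $v$ contains no $\dagger$, and one of the following holds:

- $v$ contains $!$;
- $v=\#v_1\#v_2\cdots\#v_n$, where all $v_i\in D^+$ and their last letters form a word of $\mathcal L$.

We show that the substitution problem for $\mathcal L'$ is equivalent to $\mathrm{AutCSP}_1(\mathcal A_{\mathcal M})$. We use one observation. If a variable occurs at least twice and its value in a solution contains $\dagger$, then it has exactly two occurrences, these are adjacent, and its value is $\dagger$.

Given a scope $s_1\dots s_n$ with variables $x_1,\dots,x_k$, take new variables $y,t$ and form
$$y\,x_1\cdots x_k\;t\,t\;y\,s_1\;y\,s_2\cdots y\,s_n.$$
A satisfying assignment of the scope extends to a solution by $y\mapsto\#$ and $t\mapsto\dagger$. Conversely, the observation forces $t\mapsto\dagger$ in every solution. Then the value of $y$ lies in $\#D^*$ and the values of the $x_i$ lie in $D^+$. The last letters of the latter values satisfy the scope.

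For the other reduction, let $\mathbf p$ be a nonempty word over variables, with first variable $y$. Its **head** is the longest prefix in which $y$ occurs only once. In every solution the value of $y$ begins with $\#$, so the first $\dagger$ comes from a position in the head.

Suppose that some variable $t$ in the head occurs only once in $\mathbf p$. Then there is a solution. If $t=y$, use $y\mapsto\#{\dagger}{\dagger}!$. Otherwise use $y\mapsto\#$ and $t\mapsto{\dagger}{\dagger}!$. In both cases send all other variables to $0$.

Suppose there is no such variable. By the observation, every solution has $t\mapsto\dagger$ for some factorization
$$\mathbf p=y\,\mathbf p'\,t\,t\,\mathbf p''$$
in which $t$ has no other occurrences and $y$ does not occur in $\mathbf p'$. If there is no such factorization, there is no solution. If in one of them $\mathbf p''$ contains a variable absent from $y\mathbf p'$, there is a solution: send that variable to $!$, $y$ to $\#$, $t$ to $\dagger$, and all others to $0$.

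In the remaining case the factorization is unique, since the variable $t$ of a later factorization would be such an absent variable. The value of $y$ must lie in $\#D^*$, and the values of the other variables of $\mathbf p''$ must lie in $D^+$. So a solution requires $\mathbf p''$ to begin with $y$. If it does, cut $\mathbf p''$ before every occurrence of $y$ and keep the last variable of each piece. The resulting scope is satisfiable for $\mathcal A_{\mathcal M}$ exactly when $\mathbf p$ has a solution. ∎
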